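# Fitting the Smile up to Expiry: Asymptotically Efficient Inference for Smooth Implied Volatility Surfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The least squares kernel estimator of Fengler and Wang (2003) recovers implied volatility directly from noisy option prices. Its limit theory concerns a fixed point with positive maturity and does not address efficiency. We treat a whole rectangle of strikes and maturities. The rectangle may extend to expiry, where vega vanishes at a speed that depends on the unknown surface. We assume a known convex class of surfaces with Hölder smoothness $\beta>1$, evenly spread contracts, and independent price errors with bounded fourth moments and a continuous positive variance. We show that one linearization of the Black-Scholes formula leaves a remainder that is negligible for all linear smoothers at once. For every continuous linear functional of the surface, this yields an equal-tailed confidence interval that is asymptotically as short as the best fixed-length equal-tailed interval under Gaussian errors of known variance. For surfaces strictly inside a Hölder ball we obtain the optimal rate at every point and, under slightly more regularity, the exact constant at expiry away from the money.

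**Keywords:** implied volatility surface, short maturity, vanishing vega, confidence intervals, minimax efficiency

## 1 Introduction

Option markets quote in volatility but trade in prices. Tick sizes and the bid-ask bounce disturb the prices, and an error in price becomes an error in implied volatility after division by vega. For log-moneyness $k$, maturity $\tau$ and volatility $\sigma$, squared vega is of order $\tau\exp\{-k^2/(\sigma^2\tau)\}$. The information in a quote therefore varies over many orders of magnitude across the implied volatility surface (IVS), and it depends exponentially on the quantity to be estimated. The problem is most severe at very short maturities, which are of current interest, see Bandi et al. (2026).

Smoothing individually inverted prices, as in Aït-Sahalia and Lo (1998), is exposed to the errors studied by Hentschel (2003). Fengler and Wang (2003) avoid the inversion by fitting a locally constant volatility to the prices. They state consistency and asymptotic normality at a fixed point. Related local fits are treated by Gozalo and Linton (2000). Claeskens and Van Keilegom (2003) give confidence bands for local estimating equations, and Kong et al. (2010) give uniform Bahadur representations. Grama and Nussbaum (2002) approximate whole nonlinear regression experiments by Gaussian ones. These theories require nondegenerate local information, so they do not reach the short end of the IVS.

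Where information degenerates, the closest results concern rates. Gaïffas (2005) finds pointwise minimax rates in univariate regression with a vanishing design density, including exponential zeros for smoothness at most one. Antoniadis et al. (2014) find global rates. In both papers the degeneracy does not depend on the regression function. Ray and Schmidt-Hieber (2016) obtain function-dependent rates for three singular link functions, up to logarithmic or subpolynomial factors. Optimality including the constant is available when the mean of the data is *linear* in the unknown function, Donoho (1994); Armstrong and Kolesár (2018).

We show that this sharp linear theory extends to the Black-Scholes model, degenerate region included. Suppose that the IVS lies in a known convex class of smoothness $\beta>1$, that contracts are spread evenly, and that the price errors are independent, with bounded fourth moments and a continuous positive variance. From a pilot surface we form the working volatilities

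$$Z_i=\text{pilot volatility}+\frac{\text{observed price}-\text{pilot price}}{\text{pilot vega}} .$$

The key fact is that the *sum* of the squared linearization errors in price, over all contracts, tends to zero. It has three consequences.

- A normal approximation holds for every smoother of the $Z_i$ in which no observation dominates, wherever on the surface it is applied.
- One particular smoother gives equal-tailed confidence intervals whose length attains the local Gaussian minimax bound, constant included. This holds uniformly over continuous linear functionals, such as levels and skews at points that move with the sample size.
- For Hölder balls the length has an explicit order at every point. At fixed $k\neq0$ it changes from polynomial to logarithmic at maturity $k^2/(\sigma^2\log n)$.

Several tools are borrowed. The pilot uses a multiscale residual norm in the manner of Nemirovski (2000), with scale calibration in the spirit of Dümbgen and Spokoiny (2001). Localization by a preliminary sample goes back to Le Cam, see Nussbaum (1996). The final weights are Donoho's, and our bandwidth equation is analogous to that of Gaïffas. To our knowledge, the linearization under vanishing, surface-dependent information is new, as are the resulting efficiency theorem and rates for the IVS.

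Section 2 gives the estimator and the theorems. Section 3 applies them to kernel weights and to the different regions of the surface, and Section 4 concludes. The appendix contains the proofs.

## 2 Efficient Smoothing of the IVS

Consider a European call with strike $K$ and time to maturity $\tau$ on an asset with price $S_t$ and no dividends. With interest rate $r$, put $k=\log(K/S_t)-r\tau$ and $x=(k,\tau)$. The Black-Scholes price at volatility $v$, divided by $S_t$, is

$$\Pi(x,v)=\Phi(d_1)-e^k\Phi(d_2),\qquad d_{1,2}=-\frac{k}{v\sqrt\tau}\pm\frac{v\sqrt\tau}{2}.$$

Its vega is

$$B(x,v)=\partial_v\Pi(x,v)=\sqrt{\frac{\tau}{2\pi}}\exp\Big(\frac k2-\frac{k^2}{2v^2\tau}-\frac{v^2\tau}{8}\Big),\tag{1}$$

and we set $B=0$ at $\tau=0$. The IVS is a function $\sigma$ on $D=[k_-,k_+]\times[\tau_-,\tau_+]$, where $\tau_-=0$ is allowed. We observe normalized prices

$$Y_i=\Pi_i(\sigma)+\varepsilon_i,\qquad \Pi_i(\sigma)=\Pi\{X_i,\sigma(X_i)\},\qquad i=1,\dots,n,$$

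at points $X_i=(k_i,\tau_i)\in D$ with $\tau_i>0$. Write $V_\sigma(x)=B\{x,\sigma(x)\}$.

Fix $\beta>1$, $L>0$ and $0<\sigma_-<\sigma_+$, and let $p=\lceil\beta\rceil-1$. The Hölder ball $\mathcal H$ consists of all $\sigma\in C^p(D)$ with $\sigma_-\le\sigma\le\sigma_+$ and

$$|\partial^a\sigma|\le L\quad(1\le|a|\le p),\qquad |\partial^a\sigma(x)-\partial^a\sigma(y)|\le L|x-y|^{\beta-p}\quad(|a|=p).$$

Let $\mathcal F\subset\mathcal H$ be the class of admissible surfaces. The *cells of level $j$* are the $4^j$ congruent rectangles of the dyadic partition of $D$. Put

$$\rho=\log\log n,\qquad m=\lceil n/\rho\rceil,\qquad \delta_n=\rho^3(\log n)^{-\beta}.$$

The first $m$ observations form the pilot sample. Let $J$ be the largest integer with $4^J\le\sqrt m/\log m$, and for a vector $y$ define

$$\|y\|_*=\max_{1\le j\le J}\ \max_{Q\text{ of level }j}\ \frac{\big|\sum_{i\le m,\,X_i\in Q}y_i\big|}{\sqrt{j\,m\,4^{-j}}}.$$

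The pilot $\tilde\sigma$ is the first member of a fixed dense sequence in $\mathcal F$ for which $\|Y-\Pi(\tilde\sigma)\|_*$ is within $1$ of its infimum over $\mathcal F$. On each cell of level $\lceil\log_4\log n\rceil$, let $\tilde s^2$ equal $1/n$ plus the mean squared pilot residual in that cell. Write $\tilde s_i=\tilde s(X_i)$ and $\tilde V_i=V_{\tilde\sigma}(X_i)$. The working volatilities are

$$Z_i=\tilde\sigma(X_i)+\frac{Y_i-\Pi_i(\tilde\sigma)}{\tilde V_i},\qquad i>m.\tag{2}$$

Accuracy is governed by a local bandwidth. Put $x^h=(k,\min\{\tau+h,\tau_+\})$, and let $h_n(x;\sigma)$ be the smallest positive solution of

$$n\,h^{2\beta+2}\,V_\sigma(x^h)^2=1.\tag{3}$$

It exists for large $n$ by Lemma 1. With $h=h_n(x;\sigma)$, set $e_n(x;\sigma)=\rho^2h^\beta\sqrt{\log(1/h)}$, and define

$$\mathcal G=\{\sigma'\in\mathcal F:\ |\sigma'(x)-\tilde\sigma(x)|\le e_n(x;\tilde\sigma)\text{ for all }x\in D\}.$$

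Our assumptions are these.

**(A1)** The $\varepsilon_i$ are independent and centered, with $E\varepsilon_i^4\le M$ and $E\varepsilon_i^2=s^2(X_i)$. The unknown function $s$ is continuous and positive on $D$.

**(A2)** $\sigma\in\mathcal F$, where $\mathcal F\subset\mathcal H$ is known, convex and closed in the supremum norm.

**(A3)** The design is nonrandom, and there are constants $0<f_-<f_+$ with the following property. If $N\in\{m,n\}$ and $N4^{-j}\ge(\log n)^2$, each cell of level $j$ contains between $f_-N4^{-j}$ and $f_+N4^{-j}$ of the points $X_1,\dots,X_N$.

**(A4)** The interest rate and the price of the underlying are known.

Like Fengler and Wang (2003), we require four moments. Positivity of $s$ in (A1) describes a noise floor that persists for cheap options. When $\tau_-=0$, (A2) requires smoothness up to expiry. Models whose smile or skew explodes there are covered only for $\tau_->0$. By Chernoff's inequality and a union bound, (A3) holds with probability tending to one for independent draws from a density bounded above and away from zero on $D$. The results then apply conditionally on the design.

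Throughout, $n$ is sufficiently large. Unless stated otherwise, positive constants $c,C$ and terms $o(1)$ depend only on $D,\beta,L,\sigma_\pm,M,s,f_\pm$ and the confidence levels. In particular, they are uniform in the surface, the class $\mathcal F$, the point and the functional.

We first obtain uniform consistency and a linear representation.

**THEOREM 1.** *Under (A1)–(A4) there is an event $\mathcal E_n$, determined by the pilot sample and of probability $1-o(1)$, on which*

$$\sigma\in\mathcal G,\qquad \sup_D|\tilde\sigma-\sigma|\le\delta_n/2,\qquad \sup_D|\tilde s/s-1|=o(1),$$

*and*

$$Z_i=\sigma(X_i)+\frac{\varepsilon_i+R_i}{\tilde V_i},\qquad \sum_{i>m}R_i^2\le C\rho^8(\log n)^{1-\beta}=o(1).\tag{4}$$

*The $R_i$ depend on the data only through the pilot sample.*

Because (4) bounds a sum rather than an average, it serves all smoothers at once.

**THEOREM 2.** *Assume (A1)–(A4). Let $w_i$, $i>m$, be real weights determined by the design and the pilot sample, with $\mathrm{se}^2=\sum_{i>m}w_i^2\tilde s_i^2/\tilde V_i^2>0$. On $\mathcal E_n$,*

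$$\sup_{z}\Big|P\Big(\frac{\sum_{i>m}w_i\{Z_i-\sigma(X_i)\}}{\mathrm{se}}\le z\ \Big|\ Y_1,\dots,Y_m\Big)-\Phi(z)\Big|\le o(1)+C\max_{i>m}\frac{|w_i|\tilde s_i}{\tilde V_i\,\mathrm{se}},$$

*uniformly in the weights.*

We now choose the weights. Let $T$ be a linear functional whose restriction to $\mathcal H$ is continuous in the supremum norm. It may depend on $n$. Since $\mathcal H$ is compact in $C^p(D)$, this includes $T\sigma=\partial^a\sigma(x)$ for all $x\in D$ and $|a|\le p$. Put

$$\langle g,g'\rangle=\sum_{i>m}\frac{\tilde V_i^2}{\tilde s_i^2}\,g(X_i)g'(X_i),\qquad \|g\|^2=\langle g,g\rangle,$$

$$\omega(t)=\max\{T\sigma_1-T\sigma_0:\ \sigma_0,\sigma_1\in\mathcal G,\ \|\sigma_1-\sigma_0\|\le t\}.\tag{5}$$

The set $\mathcal G$ is nonempty, compact and convex. Hence the maximum is attained, and $\omega$ is concave and nondecreasing.

Fix $\alpha\in(0,1/2)$, and put $z_\alpha=\Phi^{-1}(1-\alpha)$ and $t_\alpha=2z_\alpha$. Let $(\sigma_0,\sigma_1)$ be a measurably chosen maximizer at $t_\alpha$, let $\bar\sigma$ be its midpoint, and let $\lambda\ge0$ be the right derivative of $\omega$ at $t_\alpha$. The estimator and the length of its confidence interval are

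$$\hat T=T\bar\sigma+\frac{\lambda}{t_\alpha}\langle\sigma_1-\sigma_0,\ Z-\bar\sigma\rangle,\qquad \hat\ell=\omega(t_\alpha),\tag{6}$$

where $Z$ enters the inner product through its values $Z_i$.

As a benchmark, take an oracle who uses all $n$ prices and knows that $\varepsilon_i\sim\mathcal N\{0,s^2(X_i)\}$. The oracle also knows $s$ and a neighborhood of the true surface. Let $\ell_n^\circ(\sigma,T,\alpha)$ be the infimum of all $\ell\ge0$ for which some estimator $T^\circ$, of any form, satisfies

$$P_{\sigma'}(T^\circ-T\sigma'>\ell/2)\le\alpha\quad\text{and}\quad P_{\sigma'}(T^\circ-T\sigma'<-\ell/2)\le\alpha$$

in this Gaussian model, for all $\sigma'\in\mathcal F$ with $\sup_D|\sigma'-\sigma|\le\delta_n$. Our main result is that (6) matches the oracle.

**THEOREM 3.** *Assume (A1)–(A4).*

*(i) On $\mathcal E_n$ we have $\hat T-T\sigma=b+\lambda\xi$, where $b$ is fixed given the pilot sample and $|b|\le\hat\ell/2-\lambda z_\alpha$. If $\lambda>0$, the conditional distribution function of $\xi$ is uniformly within $o(1)$ of $\Phi$.*

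*(ii) Each of $P(\hat T-T\sigma>\hat\ell/2)$ and $P(\hat T-T\sigma<-\hat\ell/2)$ is at most $\alpha+o(1)$.*

*(iii) On $\mathcal E_n$,*

$$\hat\ell\le\{1+o(1)\}\,\ell_n^\circ(\sigma,T,\alpha).$$

*More generally, $\hat\ell\le\{z_\alpha/z_{\alpha'}+o(1)\}\,\ell_n^\circ(\sigma,T,\alpha')$ for each fixed $\alpha'\in[\alpha,1/2)$.*

Gaussian errors satisfy (A1). Thus no fixed-length equal-tailed interval that is valid under our assumptions is asymptotically shorter. Letting $\alpha'\downarrow\alpha$ extends this to competitors with tail probabilities $\alpha+o(1)$. Taking $\alpha=0.025$ and $\alpha'=0.05$ shows that dropping the requirement of equal tails gains less than a factor $1.2$ at the 95% level.

It remains to determine the length. Call $\sigma$ *strictly inside* $\mathcal H$ if $\sigma_-<\sigma<\sigma_+$ on $D$ and the bounds on its derivatives hold with some $L'<L$. For $\tau_-=0$ and $k\ne0$, put

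$$\tau_n^*(k)=\frac{k^2}{\sigma(k,0)^2\log n},\qquad c_\beta=\frac{\Gamma(\beta-p+1)}{\Gamma(\beta+1)}.$$

**THEOREM 4.** *Assume (A1)–(A4). In the lower bounds, $\mathcal F=\mathcal H$ and $\sigma$ is a fixed surface strictly inside $\mathcal H$, on which $c$ and $o(1)$ may depend.*

*(i) For all $x\in D$ and $|a|\le p$, the functional $T\sigma=\partial^a\sigma(x)$ satisfies*

$$\hat\ell\le C\,h_n(x;\sigma)^{\beta-|a|}\ \text{ on }\mathcal E_n,\qquad \ell_n^\circ(\sigma,T,\alpha)\ge c\,h_n(x;\sigma)^{\beta-|a|}.$$

*(ii) Let $\tau_-=0$, fix $k\neq0$, and let $T\sigma=\sigma(k,0)$. On $\mathcal E_n$,*

$$\hat\ell\le\{2+o(1)\}\,L\,c_\beta\,\tau_n^*(k)^\beta .$$

*If the derivatives of $\sigma$ of order $p$ have increments $o(|x-y|^{\beta-p})$, uniformly as $|x-y|\to0$, then also*

$$\ell_n^\circ(\sigma,T,\alpha)\ge\{2-o(1)\}\,L\,c_\beta\,\tau_n^*(k)^\beta .$$

The last condition holds for flat surfaces and, if $\beta$ is not an integer, for all surfaces in $C^{p+1}(D)$. By Theorem 3(i), the estimation error is $O_P(\hat\ell)$, so the orders in Theorem 4 are also rates of estimation.

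Put-call parity adds the known number $1-e^{k}$ to a normalized put price. This gives:

**COROLLARY 1.** *Theorems 1 to 4 hold for any mixture of calls and puts satisfying (A1)–(A4) after this conversion.*

## 3 Applications

### 3.1 Kernel Weights

Let the $X_i$ be independent with a continuous positive density $f$, and fix an interior point $x$. Take bounded, compactly supported probability kernels $K_1,K_2$, and a continuous weight $W\ge0$ with $W(k)>0$. Let

$$w_i\propto\tilde V_i^2\,W(k_i)\,K_1\Big(\frac{k-k_i}{h_1}\Big)K_2\Big(\frac{\tau-\tau_i}{h_2}\Big),\qquad\sum_{i>m}w_i=1.$$

Then $\sum w_iZ_i$ minimizes the criterion of Fengler and Wang (2003), written in our coordinates, with each price replaced by its tangent at the pilot.

Suppose $h_1,h_2\to0$ and $nh_1h_2\to\infty$. The law of large numbers gives the limit of $nh_1h_2\,\mathrm{se}^2$, and it shows that the maximum in Theorem 2 is $O_P\{(nh_1h_2)^{-1/2}\}$. Moreover, $|\sum w_i\sigma(X_i)-\sigma(x)|\le C(h_1+h_2)$. If $nh_1h_2(h_1+h_2)^2\to0$, it follows that

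$$\sqrt{nh_1h_2}\,\Big\{\sum_{i>m}w_iZ_i-\sigma(x)\Big\}\xrightarrow{\ \mathcal L\ }\mathcal N\Big(0,\ \frac{s^2(x)\int K_1^2\int K_2^2}{f(x)V_\sigma(x)^2}\Big).$$

This is their limit law, with a condition on the bias made explicit. The efficient estimator (6) also weights by squared vega. In it, $\sigma_1-\sigma_0$ takes the place of the kernel, and no undersmoothing is needed.

### 3.2 Accuracy across the Surface

Let $\tau_-=0$. For fixed $k\ne0$ and $\vartheta$ in a compact subset of $(0,\infty)$, formula (1) gives

$$V_\sigma\{k,\vartheta\tau_n^*(k)\}^2=n^{-1/\vartheta+o(1)}.\tag{7}$$

For $k=O(\sqrt\tau)$ it gives $V_\sigma(x^h)^2\asymp\tau+h$. Solving (3), with the help of Lemma 1(a) and (c), yields the following orders $h_n(x;\sigma)^\beta$ for the level of the IVS.

| Location | Order of the length |
|---|---|
| $\tau>0$ fixed | $n^{-\beta/(2\beta+2)}$ |
| $k=O(\sqrt\tau)$, $\tau\ge0$ | $\min\{(n\tau)^{-\beta/(2\beta+2)},\ n^{-\beta/(2\beta+3)}\}$ |
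| $k\ne0$ fixed, $\tau=\vartheta\tau_n^*(k)$, $\vartheta>1$ | $n^{-(1-1/\vartheta)\beta/(2\beta+2)+o(1)}$ |
| $k\ne0$ fixed, $\tau=\vartheta\tau_n^*(k)$, $0\le\vartheta<1$ | $(\log n)^{-\beta}$ |

Thus at-the-money volatility is estimable at a polynomial rate even at expiry. Away from the money, only a logarithmic rate is possible for $\vartheta<1$. The last row also shows that, for $\mathcal F=\mathcal H$, the uniform rate $\delta_n$ in Theorem 1 is optimal up to the factor $\rho^3$.

For $\beta>2$, the lower bounds do not rest on surfaces that violate the calendar or butterfly conditions on $D$. In strict form these conditions are, see Gatheral and Jacquier (2014),

$$\sigma+2\tau\,\partial_\tau\sigma>0,\qquad\Big(1-\frac{k\,\partial_k\sigma}{\sigma}\Big)^2-\frac{(\tau\sigma\,\partial_k\sigma)^2}{4}+\tau\sigma\,\partial_k^2\sigma>0 .$$

By compactness of $\mathcal H$, the oracle's neighborhood shrinks to $\sigma$ in $C^2(D)$. If $\sigma$ satisfies both inequalities on $D$, every surface in that neighborhood eventually does. Imposing them then leaves $\ell_n^\circ$ unchanged.

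## 4 Conclusion

Under (A1)–(A4), neither the nonlinearity of the Black-Scholes formula nor the collapse of vega prevents efficient inference on the IVS. One linearization gives a normal approximation on the whole surface and equal-tailed intervals of asymptotically minimax length. The results require a known class with $\beta>1$ and a design that fills the rectangle, and efficiency is measured against Gaussian errors. Our bounds on the remainders decrease slowly. We have not studied finite-sample performance or the computation of the pilot, which is a nonconvex problem.

## A Proofs

For $\tau>0$ put $q(x)=1+k^2/\tau$. By (1), for $v\in[\sigma_-,\sigma_+]$,

$$B(x,v)^2\asymp\tau e^{-k^2/(v^2\tau)},\qquad|\partial_v\log B(x,v)|\le Cq(x).\tag{8}$$

Since $\beta>1$, we have $\delta_n\log n\to0$. Hence, for any fixed $C$ and $v,v'\in[\sigma_-,\sigma_+]$,

$$\tfrac12\le B(x,v')/B(x,v)\le2\quad\text{if }q(x)\le C\log n\text{ and }|v'-v|\le\delta_n.\tag{9}$$

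Lemmas 1 to 6 are deterministic. In them $\sigma$ is an arbitrary member of $\mathcal H$, and we write $V=V_\sigma$ and $\mu=nV^2$.

**LEMMA 1.** *(a) There is a constant $\tau_c\in(0,\tau_+/2]$ such that $V(x')\ge cV(x)$ for all $x,x'\in D$ with $\tau'-\tau\ge|k'-k|$ or $\tau'\ge\tau_c$.*

*(b) For each $\theta>0$, $\int_Dq^2\min(\mu,\mu^{-\theta})\,dx\le C_\theta$.*

*(c) The bandwidth $h=h_n(x;\sigma)$ exists, and*

$$cn^{-1/(2\beta+2)}\le h\le C/\log n,\qquad\mu(x)h^{2\beta+2}\le C,\qquad e_n(x;\sigma)\le\delta_n/2 .$$

*(d) There is a square $S\subset D$ of side $h$, all of whose points are within $4h$ of $x$, on which $V^2\ge c/(nh^{2\beta+2})$ and $q\le C\log n$.*

PROOF. Put $u=k^2/(\sigma^2\tau)$, so that $1+u\asymp q$. We have

$$\log V^2=\log(\tau/2\pi)-u+k-\sigma^2\tau/4 .$$

The first derivatives of $\sigma$ are bounded, and $2|k|/(\sigma^2\tau)\le(1+u)/(\sigma\sqrt\tau)$. Therefore

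$$\partial_\tau\log V^2=\frac{1+u}{\tau}\{1+O(\tau)\},\qquad\partial_k\log V^2=\frac{1+u}{\tau}\,O(\sqrt\tau).\tag{10}$$

Choose $\tau_c$ so small that

$$\partial_\tau\log V^2\ge\max\{cq/\tau,\ |\partial_k\log V^2|\}\quad\text{for }0<\tau\le\tau_c.\tag{11}$$

(a) If $\tau'\ge\tau_c$, then $V(x')\ge c$, while $V\le C$ everywhere. Otherwise (11) shows that $V$ is nondecreasing along the segment from $x$ to $x'$.

(b) For $\tau\ge\tau_c$ the integrand is bounded. For $\tau<\tau_c$, the bound $q\tau\le C$ and (11) give $q^2\le C\,\partial_\tau\log\mu$. At fixed $k$, change variables from $\tau$ to $\mu$. The integral over $\tau<\tau_c$ is then at most

$$C\int_0^\infty\min(\mu,\mu^{-\theta})\,\frac{d\mu}{\mu}=C(1+1/\theta).$$

(c) The left side of (3) is continuous in $h$ and at most $Cnh^{2\beta+2}$. At $h=C'/\log n$, with $C'$ large, (8) gives $V(x^h)^2\ge chn^{-1/2}$, so the left side exceeds one. This proves existence and the bounds on $h$. Part (a) gives $V(x)\le CV(x^h)$, and hence the second claim. Finally, $e_n\le C\rho^{5/2}(\log n)^{-\beta}\le\delta_n/2$.

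(d) Let $I\subset[k_-,k_+]$ be an interval of length $h$ containing $k$. Take $S=I\times[\tau+2h,\tau+3h]$ if $\tau+3h\le\tau_+$, and $S=I\times[\tau_+-h,\tau_+]$ otherwise. By (a) and (3), on $S$,

$$V^2\ge cV(x^h)^2=c/(nh^{2\beta+2})\ge c/n.$$

Then (8) gives $q\le C\log n$. ∎

Put $\zeta=(\log n)^2/\sqrt n$. Call a cell *fine* if its level $j$ satisfies $\zeta\le2^{-j}<2\zeta$. Define

$$D_n=\{x\in D:\ \tau\ge n^{-9/20},\ q(x)\le2\sigma_+^2\log n\}.$$

**LEMMA 2.** *(a) $\sum_{i\le n,\,X_i\notin D_n}\ \sup_{\sigma_-\le v\le\sigma_+}B(X_i,v)^2\le n^{-1/9}$.*

*(b) On each fine cell that meets $D_n$, both $q$ and $V$ vary by at most a constant factor.*

PROOF. (a) If $q>2\sigma_+^2\log n$, then $B^2\le Cn^{-2}$ by (8). The other points outside $D_n$ lie in a rectangle with sides $n^{-9/20}$ and $Cn^{-9/40}\sqrt{\log n}$. Both sides exceed $\zeta$. Covering its intersection with $D$ by fine cells and using (A3), we find at most $Cn^{13/40}\sqrt{\log n}$ design points there. Each has $B^2\le Cn^{-9/20}$. The total is $O(n^{-1/8}\sqrt{\log n})$.

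(b) On such a cell, $\tau\ge n^{-9/20}/2$. Since $|\nabla\log q|\le C/\tau$, the oscillation of $\log q$ is $o(1)$, and so $q\le C\log n$ on the cell. By (10), the oscillation of $\log V$ is $O(\zeta n^{9/20}\log n)=o(1)$. ∎

**LEMMA 3.** *Let $g$ be a difference of two members of $\mathcal H$, let $x\in D$, and let $|a|\le p$. Let $S\subset D$ be an axis-parallel square of side $h$ whose points are within $Ah$ of $x$. Put $\Delta=h^{|a|}|\partial^ag(x)|$. There are constants $c,C_1$, depending also on $A$, such that if $\Delta\ge C_1h^\beta$, then $S$ contains a cell with sides of order $h$ on which $g$ has constant sign and $|g|\ge c\Delta$.*

PROOF. Let $P$ be the Taylor polynomial of $g$ at $x$ of degree $p$, and let $N=\max_S|P|$. Then $|g-P|\le Ch^\beta$ on $S$. Rescale $S$ to the unit square. Equivalence of norms on polynomials of degree at most $p$ gives $\Delta\le CN$, and $|\nabla P|\le CN/h$ on $S$.

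Hence $S$ contains a square of side $ch$ on which $P$ has constant sign and $|P|\ge N/2$. For $C_1$ large, $|g-P|\le N/4$ there. This square contains a cell with sides of order $h$. ∎

**LEMMA 4.** *If $\sigma'\in\mathcal H$ and $\|\Pi(\sigma')-\Pi(\sigma)\|_*\le3\rho$, then $|\sigma'-\sigma|\le e_n(\cdot\,;\sigma)$ on $D$.*

PROOF. Put $g=\sigma'-\sigma$, $h=h_n(x;\sigma)$ and $e=e_n(x;\sigma)$. Suppose $|g(x)|>e$. Since $e/h^\beta\to\infty$, Lemma 3 applies to the square of Lemma 1(d). It gives a cell $Q$ on which $g$ has constant sign and $|g|\ge ce$, where we may take $c\le1$.

The level $j$ of $Q$ satisfies $4^{-j}\asymp h^2$ and $j\asymp\log(1/h)$. Also $j\le J$, because $4^j\le Cn^{1/(\beta+1)}$ and $\beta>1$.

Prices increase with volatility, so the differences $\Pi_i(\sigma')-\Pi_i(\sigma)$ have one sign for $X_i\in Q$. Integrate vega from $\sigma(X_i)$ over a distance $ce$ towards $\sigma'(X_i)$. By (9) and Lemma 1(d), each difference is at least $ce\,n^{-1/2}h^{-\beta-1}$ in modulus. By (A3), $Q$ contains at least $cmh^2$ pilot points. Thus

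$$\|\Pi(\sigma')-\Pi(\sigma)\|_*\ge c\sqrt{\frac{mh^2}{\log(1/h)}}\ \frac{e}{\sqrt n\,h^{\beta+1}}=c\rho^2\sqrt{m/n}\ge c\rho^{3/2}.$$

For large $n$ this exceeds $3\rho$, a contradiction. ∎

**LEMMA 5.** *If $\sigma'\in\mathcal H$ and $|\sigma'-\sigma|\le e_n(\cdot\,;\sigma)$ on $D$, then*

$$\sum_{i\le n}\big\{\Pi_i(\sigma')-\Pi_i(\sigma)-V(X_i)(\sigma'-\sigma)(X_i)\big\}^2\le C\rho^8(\log n)^{1-\beta}.$$

PROOF. By the mean value theorem and Lemma 2(a), the points outside $D_n$ contribute at most $Cn^{-1/9}$. For $X_i\in D_n$, Taylor's formula, (8) and (9) bound the summand by $Cq^2V^2e_n^4$, evaluated at $X_i$.

Put $\theta=(\beta-1)/(4\beta+4)$, so that

$$4\beta=(\beta-1)+(2\beta+2)(1+\theta)+(\beta-1)/2 .$$

Let $h=h_n(x;\sigma)$. Lemma 1(c) gives

$$h^{\beta-1}\le C(\log n)^{1-\beta},\qquad h^{2\beta+2}\le C\min(1,1/\mu),\qquad h^{(\beta-1)/2}\log^2(1/h)\le C.$$

Consequently,

$$V^2e_n^4=\frac{\rho^8}{n}\,\mu\,h^{4\beta}\log^2(1/h)\le\frac{C\rho^8(\log n)^{1-\beta}}{n}\,\min(\mu,\mu^{-\theta}).$$

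Sum over the fine cells that meet $D_n$. By (A3), Lemma 2(b) and Lemma 1(b),

$$\frac1n\sum_{X_i\in D_n}\{q^2\min(\mu,\mu^{-\theta})\}(X_i)\le C\int_Dq^2\min(\mu,\mu^{-\theta})\,dx\le C .$$

This proves the lemma. ∎

The next lemma shows that neither a single observation nor the whole pilot sample carries an appreciable share of the information.

**LEMMA 6.** *Let $g$ be a difference of two members of $\mathcal H$, and put $\nu_i=V(X_i)^2g(X_i)^2$. Then*

$$\max_{i\le n}\nu_i+\sum_{i\le m}\nu_i\le o(1)\Big(1+\sum_{i>m}\nu_i\Big).$$

PROOF. Let $Q$ be a fine cell that meets $D_n$, and let $x\in Q$. Apply Lemma 3 with $a=0$ to a square inside $Q$ whose side is of order $\zeta$. Either $|g(x)|\le C\zeta^\beta$, or $|g|\ge c|g(x)|$ on a subcell that contains at least $cn\zeta^2$ design points by (A3). With Lemma 2(b), this yields

$$\sup_QV^2g^2\le\frac{C}{n\zeta^2}\sum_{i\le n,\,X_i\in Q}\nu_i+C\zeta^{2\beta}.$$

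Each fine cell contains at most $Cm\zeta^2$ pilot points. Put $\Sigma=\sum_{i\le n}\nu_i$, and use Lemma 2(a) for the points outside $D_n$. We obtain

$$\max_{i\le n}\nu_i+\sum_{i\le m}\nu_i\le C\Big(\frac1{n\zeta^2}+\frac mn\Big)\Sigma+Cn\zeta^{2\beta}+Cn^{-1/9}=o(1)(1+\Sigma),$$

because $\beta>1$. In particular $1+\Sigma\le2(1+\sum_{i>m}\nu_i)$, and the claim follows. ∎

For the lower bounds, define

$$d(\sigma',\sigma'')^2=\sum_{i\le n}\frac{\{\Pi_i(\sigma'')-\Pi_i(\sigma')\}^2}{s^2(X_i)}.$$

**LEMMA 7.** *If $\sigma',\sigma''\in\mathcal F$ are within $\delta_n$ of $\sigma$ and $d(\sigma',\sigma'')<2z_\alpha$, then $\ell_n^\circ(\sigma,T,\alpha)\ge T\sigma''-T\sigma'$.*

PROOF. Suppose some $T^\circ$ meets the oracle's requirements with $\ell<T\sigma''-T\sigma'$. The test that chooses $\sigma''$ when $T^\circ>(T\sigma'+T\sigma'')/2$ has both error probabilities at most $\alpha$. By the Neyman-Pearson lemma, their sum is at least $2\Phi\{-d(\sigma',\sigma'')/2\}>2\alpha$, a contradiction. ∎

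From here on, $\sigma$ is the true surface.

**PROOF OF THEOREM 1:**

We first bound $\|\varepsilon\|_*$. Put $U=\rho^{1/2}m^{1/4}$. By (A1),

$$P\Big(\max_{i\le m}|\varepsilon_i|>U\Big)\le M/\rho^2,\qquad \big|E\,\varepsilon_i1(|\varepsilon_i|\le U)\big|\le M/U^3 .$$

For $j\le J$ put $N_j=m4^{-j}$. Then $N_j\ge\sqrt m\log m$ and $j\le\log m$. A cell of level $j$ contains at most $f_+N_j$ pilot points. The sum of its truncated errors therefore has mean $O(N_jm^{-3/4})=o(\sqrt{N_j})$ and variance at most $CN_j$.

By Bernstein's inequality, this sum exceeds $\rho\sqrt{jN_j}$ in modulus with probability at most

$$2\exp\big\{-c\min\big(\rho^2j,\ \rho\sqrt{jN_j}/U\big)\big\}\le2\exp(-c\rho^{1/2}j).$$

Since $\sum_{j\ge1}4^j\exp(-c\rho^{1/2}j)\to0$, we have $\|\varepsilon\|_*\le\rho$ with probability $1-o(1)$.

There are at most $4\log n$ cells in the definition of $\tilde s$, each with at least $cm/\log n$ pilot points. By Chebyshev's inequality, with probability $1-o(1)$ the pilot average of $\varepsilon_i^2-s^2(X_i)$ is at most $n^{-1/4}$ in modulus on all of them. Let $\mathcal E_n$ be the intersection of this event with $\{\|\varepsilon\|_*\le\rho\}$.

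On $\mathcal E_n$, the definition of $\tilde\sigma$ gives $\|\Pi(\sigma)-\Pi(\tilde\sigma)\|_*\le2\rho+1\le3\rho$. Lemma 4, with $\tilde\sigma$ as the base surface, shows that $\sigma\in\mathcal G$. Lemma 1(c) then gives $\sup_D|\tilde\sigma-\sigma|\le\delta_n/2$.

Each pilot residual thus differs from $\varepsilon_i$ by at most $C\delta_n$. As $s$ is uniformly continuous and bounded away from zero, $\sup_D|\tilde s/s-1|=o(1)$.

Finally, (2) gives the identity in (4) with

$$R_i=\Pi_i(\sigma)-\Pi_i(\tilde\sigma)-\tilde V_i\,(\sigma-\tilde\sigma)(X_i).$$

Lemma 5, again with base $\tilde\sigma$, bounds $\sum R_i^2$. ∎

**PROOF OF THEOREM 2:**

Condition on a pilot sample in $\mathcal E_n$. Put $\gamma_i=w_i\tilde s_i/(\tilde V_i\,\mathrm{se})$, so that $\sum_{i>m}\gamma_i^2=1$. By (4), the statistic equals

$$\sum_{i>m}\gamma_i\varepsilon_i/\tilde s_i+\sum_{i>m}\gamma_iR_i/\tilde s_i .$$

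The second sum is $o(1)$ by the Cauchy-Schwarz inequality. The first has independent centered terms with total variance $1+o(1)$. Their third absolute moments sum to at most $C\max_i|\gamma_i|$. The Berry-Esseen inequality completes the proof. ∎

**PROOF OF THEOREM 3:**

Work on $\mathcal E_n$, and write $t=t_\alpha$ and $g=\sigma_1-\sigma_0$. Since $\|g\|\le t$, Lemma 6 with base $\tilde\sigma$ and the uniform consistency of $\tilde s$ give

$$\max_{i\le n}\tilde V_i|g(X_i)|=o(1),\qquad\sum_{i\le n}\frac{\tilde V_i^2g(X_i)^2}{s^2(X_i)}\le t^2+o(1).\tag{12}$$

(i) The bias calculation follows Donoho (1994). For $\sigma',\sigma''\in\mathcal G$, concavity of $\omega$ gives

$$T(\sigma''-\sigma')\le\omega(\|\sigma''-\sigma'\|)\le\omega(t)+\lambda(\|\sigma''-\sigma'\|-t).$$

Taking the pair $(\sigma_0,\sigma_1)$ shows that $\|g\|=t$ if $\lambda>0$. In all cases, this pair maximizes $T(\sigma''-\sigma')-\lambda\|\sigma''-\sigma'\|$ over $\mathcal G\times\mathcal G$.

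Define the linear functional $\Lambda=T-(\lambda/t)\langle g,\cdot\rangle$. Recall that $\sigma\in\mathcal G$. Differentiate the maximized expression as $\sigma_1$ moves towards $\sigma$, and separately as $\sigma_0$ moves towards $\sigma$. This yields

$$\Lambda\sigma_0\le\Lambda\sigma\le\Lambda\sigma_1,\qquad\text{where }\ \Lambda\sigma_1-\Lambda\sigma_0=\hat\ell-\lambda t .$$

By (6), $\hat T-T\sigma=b+\lambda\xi$ with

$$b=\Lambda(\bar\sigma-\sigma),\qquad\xi=\langle g,Z-\sigma\rangle/t.$$

Hence $|b|\le(\hat\ell-\lambda t)/2=\hat\ell/2-\lambda z_\alpha$.

If $\lambda>0$, then $\xi$ is the statistic of Theorem 2 with $w_i=\tilde V_i^2g(X_i)/(t\tilde s_i^2)$ and $\mathrm{se}=\|g\|/t=1$. The maximum in that theorem is $o(1)$ by (12).

(ii) If $\lambda=0$, then $|\hat T-T\sigma|\le\hat\ell/2$. If $\lambda>0$, the two error events imply $\xi>z_\alpha$ and $\xi<-z_\alpha$, respectively. Apply (i), and add the probability $o(1)$ that $\mathcal E_n$ fails.

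(iii) Fix $0<t'<2z_{\alpha'}$. Since $2z_{\alpha'}\le t$, the surface $\sigma_2=\sigma_0+(t'/t)g$ belongs to $\mathcal G$. Apply Lemma 5 with base $\tilde\sigma$ to both $\sigma_0$ and $\sigma_2$. The triangle inequality and (12) give

$$d(\sigma_0,\sigma_2)\le\frac{t'}{t}\Big\{\sum_{i\le n}\frac{\tilde V_i^2g(X_i)^2}{s^2(X_i)}\Big\}^{1/2}+o(1)\le t'+o(1)<2z_{\alpha'} .$$

All members of $\mathcal G$ are within $\delta_n/2$ of $\tilde\sigma$, and hence within $\delta_n$ of $\sigma$. For each realized pilot sample, Lemma 7 therefore gives

$$\ell_n^\circ(\sigma,T,\alpha')\ge T\sigma_2-T\sigma_0=(t'/t)\,\hat\ell .$$

The sample size from which this holds does not depend on $T$, $\mathcal F$ or $\sigma$. Let $t'\uparrow2z_{\alpha'}$. ∎

**PROOF OF THEOREM 4:**

*Upper bounds.* Work on $\mathcal E_n$, and let $g=\sigma_1-\sigma_0$ be the optimal difference for any functional $T$. We claim that

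$$|\partial^ag(x)|\le C\,h_n(x;\sigma)^{\beta-|a|}\quad\text{for all }x\in D,\ |a|\le p.\tag{13}$$

Let $h=h_n(x;\sigma)$ and $\Delta=h^{|a|}|\partial^ag(x)|$. We may assume $\Delta\ge C_1h^\beta$. Take the square $S$ of Lemma 1(d) for the surface $\sigma$. By (9) and Theorem 1, $V_{\tilde\sigma}^2\ge c/(nh^{2\beta+2})$ on $S$.

Lemma 3 and (A3) give at least $cnh^2$ design points in $S$ at which $|g|\ge c\Delta$. By (12), $c\Delta^2h^{-2\beta}\le C$. This proves (13), and with it the upper bound in (i).

For (ii), fix $\eta>0$, and put $\bar\tau=(1+\eta)\tau_n^*(k)$ and $y=(k,\bar\tau)$. By (7) and Lemma 1(c), $h_n(y;\sigma)\le n^{-c}$, with $c$ depending on $\eta$. By (13), the derivatives $\partial_\tau^jg(y)$, $0\le j\le p$, are polynomially small in $n$.

Expand $g(k,\cdot)$ around $\bar\tau$. Since $\partial_\tau^pg$ has Hölder constant $2L$, the integral form of Taylor's remainder gives

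$$\hat\ell=g(k,0)\le o(\bar\tau^\beta)+\frac{2L}{(p-1)!}\int_0^{\bar\tau}(\bar\tau-z)^{p-1}z^{\beta-p}\,dz=\{2Lc_\beta+o(1)\}\,\bar\tau^\beta .$$

Let $\eta\downarrow0$.

*Lower bound in (i).* Choose a smooth $\psi$ supported in $[-1/2,1/2]^2$ with $\partial^a\psi(0)=1$. With $h=h_n(x;\sigma)$, put

$$g(y)=\eta\,h^\beta\,\psi\{(y-x)/h\},\qquad y\in D.$$

Since $\sigma$ is strictly inside $\mathcal H$, we have $\sigma+g\in\mathcal H$ for a small fixed $\eta>0$. Also $|g|\le\delta_n$ by Lemma 1(c).

By (A3), the support of $g$ contains at most $Cnh^2$ design points. By Lemma 1(a), $V_\sigma\le CV_\sigma(x^h)$ on that support. Apply the mean value theorem, with (9) on $D_n$ and Lemma 2(a) elsewhere. Then

$$d(\sigma,\sigma+g)^2\le C\eta^2\,nh^{2\beta+2}V_\sigma(x^h)^2+o(1)=C\eta^2+o(1).$$

For $\eta$ small enough, Lemma 7 gives $\ell_n^\circ\ge\eta h^{\beta-|a|}$.

*Lower bound in (ii).* Fix $\eta\in(0,1)$, and now put $\bar\tau=(1-\eta)\tau_n^*(k)$. Choose a smooth $\chi:[k_-,k_+]\to[0,1]$ with $\chi(k)=1$, supported where

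$$\frac{k'^2}{\sigma(k',0)^2}\ge(1-\eta/2)\,\frac{k^2}{\sigma(k,0)^2}.$$

Define

$$g(k',\tau')=(1-\eta)\,L\,c_\beta\,\chi(k')\,(\bar\tau-\tau')_+^\beta .$$

Then $|g|\le\delta_n$, and all derivatives of $g$ up to order $p$ tend to zero uniformly. The derivative

$$\partial_\tau^pg=(-1)^p(1-\eta)L\,\chi(k')\,(\bar\tau-\tau')_+^{\beta-p}$$

has Hölder constant at most $(1-\eta)L+o(1)$. The other derivatives of order $p$ have Lipschitz constants $O(\bar\tau^{\beta-p})=o(1)$.

To check that $\sigma\pm g\in\mathcal H$, choose $r_0>0$ such that the Hölder quotients of the $p$th derivatives of $\sigma$ are at most $\eta L/2$ at distances up to $r_0$. At these distances the quotients for $\sigma\pm g$ are at most $L$. At larger distances the quotients for $g$ are $o(1)$, and those for $\sigma$ are at most $L'<L$. The remaining constraints hold because $\sigma$ is strictly inside $\mathcal H$.

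On the support of $g$, any $v$ between $\sigma-g$ and $\sigma+g$ equals $\sigma(k',0)+o(1)$. There,

$$\frac{k'^2}{v^2\tau'}\ge\Big\{\frac{1-\eta/2}{1-\eta}+o(1)\Big\}\log n .$$

The factor in braces has a limit greater than one. By (8), $nB^2\to0$ uniformly over these arguments, and so $d(\sigma-g,\sigma+g)\to0$. Lemma 7 gives

$$\ell_n^\circ\ge2g(k,0)=2(1-\eta)^{1+\beta}\,L\,c_\beta\,\tau_n^*(k)^\beta .$$

Letting $\eta\downarrow0$ completes the proof. ∎
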